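\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\p}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Optimal Sequential Naive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many mistakes a society must make in the binary herding model, and show that an aggregate statistic suffices to attain this bound. The benchmark is a planner who knows the horizon, sees the ordered history, and dictates monotone strategies. For every information structure with finite relative entropies, we determine whether her expected number of mistakes is bounded and, if not, find its asymptotic value including the constant. A heuristic that uses only the two counts of past actions attains this value. For symmetric signals, non-monotone strategies cannot improve on it. We also characterize when any protocol can make the expected total number of mistakes finite. In terms of the distribution $G$ of private beliefs, the condition is that $\log(1/G)$ be integrable at both tails, whereas Bayesian agents need $1/G$ to be integrable. Whenever the condition holds, one simple rule, \emph{percentile matching}, achieves this goal. The last two results extend to $n$ states, and the rule also works when agents know only their own information structures.
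\end{abstract}

\section{Introduction}
A consumer who chooses between two products often knows how many people bought each of them and little else. Arieli, Babichenko, and Mueller-Frank \cite{ABM} showed that this is enough for society to learn which product is better. If every agent treats the market share as her prior, updates it with her private signal, and then matches probabilities, actions converge to the state in probability. This holds even for bounded signals, where Bayesian agents fail to learn.

Convergence, however, says little about welfare. For standard signal distributions, probability matching leads at least a constant multiple of $T/\log T$ of the first $T$ agents to choose wrongly, in expectation (Proposition \ref{pr:pm}). The loss could be due to the particular heuristic, to the coarseness of the statistic, or to the fact that information must be conveyed through actions. We therefore ask: what is the smallest possible number of mistakes, and can agents who see only an aggregate statistic achieve it?

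Our main result, Theorem \ref{th:main}, answers both questions. Let $G$ be the distribution function of private beliefs and suppose, for this introduction, that it is symmetric. Under a standard moment condition, the least expected number of mistakes among the first $T$ agents, over all ways of mapping ordered histories and signals to actions, is asymptotic to
\[
\kappa\log T\quad\text{for bounded signals,}\qquad
\int_0^1\min\Big\{\log T,\ \log\frac1{G(x)}\Big\}\,dx\quad\text{for unbounded signals,}
\]
whenever this expression diverges. The constant $\kappa$ is the least number of mistakes per unit of information that a single action can convey. The optimum is attained by a heuristic of the kind introduced in \cite{ABM}: each agent forms a prior from the two counts, applies Bayes' rule, and takes the action she then considers more likely to be correct.

Theorem \ref{th:eff} concerns \emph{efficient learning}, which means that the expected total number of mistakes is finite. Rosenberg and Vieille \cite{RV} showed that Bayesian agents learn efficiently if and only if $\int_0^1 dx/G(x)<\infty$. This fails for Gaussian signals and for uniformly distributed beliefs. We show that some protocol learns efficiently if and only if $\int_0^1\log(1/G(x))\,dx<\infty$. Moreover, one naive rule does so whenever this is possible: \emph{take action $0$ if the percentile of your private belief is below the (slightly smoothed) market share of action $0$}. Theorem \ref{th:n} extends this to many states and to heterogeneous information. Theorem \ref{th:anon} identifies what the ordered history can add when bounded signals are asymmetric.

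Section \ref{sec:lit} reviews earlier work and Section \ref{sec:model} sets up the model. Sections \ref{sec:main} and \ref{sec:eff} present the two principal theorems, Section \ref{sec:ext} gives the extensions, and Section \ref{sec:con} concludes. The proofs are in Section \ref{sec:proofs}.

\section{Related Literature}\label{sec:lit}
The herding model is due to Banerjee \cite{Ban}, Bikhchandani, Hirshleifer, and Welch \cite{BHW}, and Smith and S{\o}rensen \cite{SS}. The speed of equilibrium learning is studied by Hann-Caruthers, Martynov, and Tamuz \cite{HMT} and in \cite{RV}. We take the aggregate statistic and the class of heuristics from \cite{ABM}, which does not consider rates.

The closest result to Theorem \ref{th:main} is that of Peres, R\'acz, Sly, and Stuhl \cite{PRSS}. Their agents have symmetric binary signals and observe the ordered history. Each agent reveals her signal with a preassigned probability and is Bayesian otherwise. They show that the best error rate in this class is $\kappa_\star/t$, with an explicit $\kappa_\star$. We allow general signals and general protocols, and our upper bound uses only counts. Cheng, Hann-Caruthers, and Tamuz \cite{CHT} give a deterministic protocol that learns from the ordered history at a polynomial rate. Smith, S{\o}rensen, and Tian \cite{SST} study the structure of the discounted planner's problem. Our Corollary \ref{co:disc} gives its asymptotic value in the present setting.

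Closest to Theorem \ref{th:eff} is the work of Arieli, Babichenko, M\"uller, Pourbabaee, and Tamuz \cite{ABMPT}. They show that when $G$ has a power-law tail, agents who see the ordered history and mildly underestimate the quality of others' signals learn efficiently. Brandl, Huang, and Jain \cite{BHJ} observe that a planner who dictates strategies can therefore achieve efficiency for such tails, and show that a planner facing rational agents cannot restore it with a finite budget. We give a necessary and sufficient condition without any regularity assumption on the tails.

Several of our tools are classical. The lower bound is a change-of-measure argument in the style of Lai and Robbins \cite{LR}. The upper bound embeds the sequential tests of Wald \cite{Wald} and Page \cite{Page} in the counts, and analyzes Page's test through one-sided tests as in Lorden \cite{Lor}. The necessity part of Theorem \ref{th:eff} examines a single herding path, as do \cite{HMT,RV,ABMPT}.

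\section{The Model}\label{sec:model}
The state $\omega\in\{0,1\}$ equals $1$ with probability $\mu\in(0,1)$. Agents $t=1,2,\dots$ choose actions $a_t\in\{0,1\}$ in turn. The number of mistakes among the first $T$ agents is $M_T=\#\{t\le T:a_t\ne\omega\}$. We write $\p_\theta$ and $\E_\theta$ for probability and expectation given $\omega=\theta$. Logarithms are natural, and $\sim$ means that the ratio tends to one.

\subsubsection*{The Information Structure}
Given $\omega$, private signals are independent with law $F_\omega$ on a measurable space $S$. The laws $F_0$ and $F_1$ are distinct and mutually absolutely continuous. Put $\nu=(F_0+F_1)/2$. The \emph{private belief} in state $\theta$ is $p_\theta=\frac12\,dF_\theta/d\nu$, so that $p_0+p_1=1$ and $0<p_\theta<1$ almost surely. Let $G_\theta$ be the distribution function of $p_\theta$ under $\nu$, and let
\[
Q_\theta(u)=\inf\{x:G_\theta(x)\ge u\}>0,\qquad u\in(0,1],
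\]
be its quantile function. State $\theta$ is \emph{bounded} if $Q_\theta(0+)>0$, that is, if there is a bound on the evidence against $\theta$ that one signal can carry. Otherwise it is \emph{unbounded}. The structure is \emph{symmetric} if $G_0=G_1$. It has \emph{finite relative entropies} if
\[
K:=\max_\theta\int\log\frac{dF_\theta}{dF_{1-\theta}}\,dF_\theta<\infty .
\]
Bounded and Gaussian signals have this property.

\subsubsection*{Protocols and Heuristics}
A \emph{protocol} assigns to each agent a mixed action as a function of her signal and the ordered history of actions. It is \emph{monotone} if, after every history, action $1$ is at least as likely in state $1$ as in state $0$. Any behavior in which the probability of action $1$ increases with $p_1$ is monotone. This covers Bayesian agents, the agents of \cite{PRSS,ABMPT}, and all heuristics with Bayesian posteriors and increasing decision rules in \cite{ABM}.

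A protocol is \emph{anonymous} if it depends on the history only through the numbers $(m,k)$ of past actions $0$ and $1$. Following \cite{ABM}, a \emph{prior formation function} assigns a probability $b(m,k)\in[0,1]$ to state $1$. Together with Bayes' rule and the \emph{Bayesian decision rule}, which selects action $1$ when the posterior is at least $\frac12$, it defines the anonymous monotone protocol
\begin{equation}\label{eq:heur}
a_t=1\quad\Longleftrightarrow\quad p_1(s_t)\ge 1-b(m,k).
\end{equation}
Let $V(T)$ be the infimum of $\E M_T$ over monotone protocols, and let $V^*(T)$ be the infimum over all protocols. In both cases the protocol may depend on $T$.

\subsubsection*{Tests and the Price of Information}
A \emph{test against $\theta$} is a measurable function $\varphi:S\to[0,1]$, read as the probability of \emph{dissenting}, that is, of not taking action $\theta$. Its \emph{size} is $\alpha=\int\varphi\,dF_\theta$ and its \emph{power} is $\beta=\int\varphi\,dF_{1-\theta}$. A protocol is monotone exactly when all its tests have $\alpha\le\beta$. In state $\theta$, a test causes a mistake with probability $\alpha$, and the expected evidence for $\theta$ that it provides is
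\[
D(\alpha\|\beta)=\alpha\log\frac\alpha\beta+(1-\alpha)\log\frac{1-\alpha}{1-\beta}.
\]
The \emph{price of information} in state $\theta$ is
\[
\kappa_\theta=\inf\Big\{\frac{\alpha}{D(\alpha\|\beta)}:\ \text{tests against $\theta$ with }\alpha<\beta\Big\}.
\]
For $T\ge 1$ define $\Lambda(T)=\mu\Lambda_1(T)+(1-\mu)\Lambda_0(T)$, where
\[
\Lambda_\theta(T)=
\begin{cases}
\kappa_\theta\log T&\text{if $\theta$ is bounded,}\\[1mm]
\displaystyle\int_0^1\min\Big\{\log T,\ \log\frac1{G_\theta(x)}\Big\}dx&\text{if $\theta$ is unbounded.}
\end{cases}
\]

\section{Optimal Learning from an Aggregate Statistic}\label{sec:main}
We first record the performance of the heuristic of \cite{ABM}. It starts from the counts $(1,1)$, uses the DeGroot prior $k/(m+k)$, and plays each action with its posterior probability.

\begin{proposition}\label{pr:pm}
Suppose that $\int(dF_0/dF_1)^2dF_1<\infty$, as is the case for bounded and for Gaussian signals. Under DeGroot prior formation and probability matching there is $c>0$ such that $\p(a_t\ne\omega)\ge c/\log t$ for all large $t$.
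\end{proposition}

The next theorem shows that a different prior formation function, based on the same statistic, is asymptotically optimal.

\begin{theorem}\label{th:main}
Consider any information structure with finite relative entropies.
\begin{enumerate}
\item[(i)] There is a prior formation function $b$, independent of $T$ and $\mu$, such that the heuristic \eqref{eq:heur} satisfies
\[
\E_\theta M_T\le(1+o(1))\Lambda_\theta(T)+O(1),\qquad\theta=0,1 .
\]
\item[(ii)] If $\Lambda(T)\to\infty$, then this heuristic satisfies $\E M_T\sim V(T)\sim\Lambda(T)$.
\item[(iii)] If in addition the structure is symmetric, then also $V^*(T)\sim\Lambda(T)$.
\end{enumerate}
\end{theorem}

Three consequences are worth noting. First, $O(\log T)$ mistakes always suffice. Second, for symmetric binary signals with likelihood ratio $r>1$ the optimal constant is $1/((r-1)\log r)$. When signals are correct with probability $2/3$ this gives about $1.44\log T$ mistakes, while the optimal revealing probabilities of \cite{PRSS} give about $11.6\log T$. Third, unbounded signals produce a range of intermediate rates. If $G_0(x)=G_1(x)=\exp(-x^{-a})$ near $0$, then $V^*(T)$ is bounded for $a<1$, is asymptotic to $\log\log T$ for $a=1$, and is asymptotic to $\frac a{a-1}(\log T)^{1-1/a}$ for $a>1$.

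\begin{corollary}\label{co:disc}
Under the assumptions of Theorem \ref{th:main}(ii), the infimum of $\sum_t\delta^{t-1}\p(a_t\ne\omega)$ over monotone protocols is asymptotic to $\Lambda(1/(1-\delta))$ as $\delta\to1$, and the heuristic attains this value asymptotically. For symmetric structures the same holds for the infimum over all protocols.
\end{corollary}

\subsubsection*{Proof Outline of Theorem \ref{th:main}}
If mistakes are few in both states, the first $t$ actions must carry about $\log t$ units of evidence for the true state. In a bounded state each unit costs at least $\kappa_\theta$ mistakes. In an unbounded state it is cheaper to rely on rare, strong signals. Evidence must arrive at rate $1/t$, however, so at date $t$ society must use signals of frequency about $1/t$. The price is then $Q_\theta(1/t)$, and $\sum_{t\le T}Q_\theta(1/t)/t$ is approximately $\Lambda_\theta(T)$.

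The difficulty in the upper bound is that counts do not separate recent dissent from old dissent. To overturn a wrong herd, the minority count must pass through every intermediate value. Correct herds that had a bad start occupy those same values, and agents cannot tell the two situations apart.

We divide time into epochs, and in each epoch sweep a window upward through the possible values of the minority count. An agent tests the majority action only if the minority count lies in the window. The speed of the window lies between the size and the power of the test. If the majority is wrong, dissent keeps pace with the window and the minority is carried upward until the herd dissolves. If the majority is right, the window passes the count and testing stops. The cost is then proportional to the width of the window, which depends only logarithmically on past mistakes. In effect, the position of the count within the window stores the statistic of a sequential test.

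\section{Efficient Learning under Percentile Matching}\label{sec:eff}
A protocol is \emph{efficient} if $\E M_\infty<\infty$. For this goal a much simpler heuristic suffices, and we no longer assume finite relative entropies.

An agent's \emph{percentile} is $U=G_1(p_1(s))$. If $p_1(s)$ is an atom of $G_1$, she draws $U$ uniformly from the corresponding jump of $G_1$. Thus $U$ is uniform under $\nu$, and $p_1=Q_1(U)$ almost surely.

\begin{definition}
Under \emph{percentile matching}, an agent who observes $(m,k)$ takes action $0$ if and only if
\[
U\le\frac{m+2}{m+k+4}.
\]
\end{definition}

The right-hand side is the market share of action $0$ after two fictitious observations of each action are added. The rule has no parameter that must be tuned to the signal distribution.

\begin{theorem}\label{th:eff}
In every information structure, percentile matching satisfies $\p(a_t\ne\omega)=O(t^{-\eta})$ for some $\eta>0$. Moreover, the following are equivalent:
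\begin{enumerate}
\item[(i)] some protocol, monotone or not, is efficient;
\item[(ii)] $\displaystyle\int_0^1\log\frac1{G_\theta(x)}\,dx<\infty$ for $\theta=0,1$;
\item[(iii)] percentile matching is efficient.
\end{enumerate}
\end{theorem}

For Gaussian signals, $\log(1/G_\theta(x))$ is of order $\log^2(1/x)$ near zero, so (ii) holds. Percentile matchers who see only the counts therefore make finitely many mistakes in expectation. By \cite{RV}, the corresponding expectation is infinite for Bayesian agents who see the whole history. The theorem also shows that unbounded signals alone do not make efficiency possible, even for a planner.

\subsubsection*{Proof Outline of Theorem \ref{th:eff}}
Under (ii), a correct action with a small share is chosen with nearly twice that share, so wrong herds dissolve quickly. A wrong action with a small share $y$ is chosen with probability at most $2yQ_\theta(y)$. A supermartingale built from the P\'olya urn shows that $y\le t^{-c}$ outside events of summable probability. The expected number of mistakes then grows by a factor of at most $1+2Q_\theta(t^{-c})/t$ per period, up to a summable term. The product of these factors converges under (ii).

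Conversely, an efficient protocol has a herding path on which the probabilities of dissent are summable when the herd is right. When the herd is wrong, their partial sums must be at least of order $\log t$. Together these requirements imply (ii).

\section{Extensions}\label{sec:ext}
\subsubsection*{General Finite State Space and Unspecified Information}
Let states and actions be $1,\dots,n$, with a prior of full support. Let $F=(F_1,\dots,F_n)$ consist of distinct, mutually absolutely continuous laws. For $i\ne l$, let $G_{il}$ and $Q_{il}$ be the distribution and quantile functions of the private belief in $i$ in the binary structure $(F_i,F_l)$.

Percentile matching extends as follows. Add two fictitious observations of every action and let $x_1,\dots,x_n$ be the resulting shares. Let $i$ be the most popular action, breaking ties by index. The agent draws a challenger $l\ne i$ with probability
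\[
P_l=x_l+\frac{x_i}{n-1}.
\]
She takes $l$ if the percentile of her belief in $i$ against $l$ is at most $x_l/P_l$, and takes $i$ otherwise. For $n=2$ this is the rule above. She needs to know only her own signal distributions, so the rule applies in the unspecified information model of \cite{ABM}.

\begin{theorem}\label{th:n}
Suppose that signals are conditionally independent and that every agent's information structure weakly Blackwell dominates $F$. Then percentile matching satisfies $\p(a_t\ne\omega)=O(t^{-\eta})$, where $\eta>0$ depends only on $F$. It is efficient if
\begin{equation}\label{eq:crit}
\int_0^1\log\frac1{G_{il}(x)}\,dx<\infty\qquad\text{for all }i\ne l.
\end{equation}
If \eqref{eq:crit} fails and every agent has the structure $F$, then no protocol is efficient.
\end{theorem}

\subsubsection*{Non-Monotone Protocols}
We return to two states. A planner could use actions as a code, for example by asking an agent to reject a product exactly when her signal strongly favors it. Let $\kappa^*_\theta$ be defined like $\kappa_\theta$, but over all tests with $\alpha\ne\beta$.

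\begin{theorem}\label{th:anon}
Under the assumptions of Theorem \ref{th:main}(ii), the infimum of $\E M_T$ over all anonymous protocols, monotone or not, is asymptotic to $\Lambda(T)$. If both states are bounded, then
\[
V^*(T)\sim\big(\mu\kappa_1^*+(1-\mu)\kappa_0^*\big)\log T .
\]
\end{theorem}

Thus the only first-order advantage of the ordered history is that it permits such codes. By Theorem \ref{th:main}(iii) they do not help when signals are symmetric, but otherwise they can. If a binary signal brings good news with probability $1/10$ in state $1$ and $1/1000$ in state $0$, then dissenting on good news reveals as much as dissenting on its absence. Hence $\kappa_1^*\le\kappa_1/9$.

\section{Concluding Remarks}\label{sec:con}
The slow learning under probability matching is not caused by the aggregate statistic. Two counts attain the monotone planner's optimum to first order, and a comparison of a percentile with a market share is efficient whenever any protocol is.

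These results concern feasible behavior and not equilibrium. The prior formation function in Theorem \ref{th:main} is designed for the given information structure and is not monotone in the counts. Its guarantee concerns the total number of mistakes, and does not rule out a sparse set of agents whose error probabilities stay bounded away from zero. We leave open the exact asymptotics for more than two states, for infinite relative entropies, and for non-monotone protocols with asymmetric unbounded signals.

\section{Proofs}\label{sec:proofs}
We use Ville's inequality: a nonnegative martingale that starts at $1$ ever reaches $z$ with probability at most $1/z$. We also use the fact that $D(\alpha\|\beta)\le K$ for every test, by the data processing inequality.

Since $x<Q_\theta(u)$ if and only if $G_\theta(x)<u$, Fubini's theorem gives
\begin{equation}\label{eq:fub}
\int_0^1\min\Big\{\log T,\ \log\frac1{G_\theta(x)}\Big\}dx=\int_{1/T}^1\frac{Q_\theta(u)}u\,du .
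\end{equation}
For $a\ge1$, monotonicity and the substitution $u=t^{-a}$ give
\begin{equation}\label{eq:sum}
\sum_{t\le T}\frac{Q_\theta(t^{-a})}t\ge\frac1a\int_{1/T}^1\frac{Q_\theta(u)}u\,du .
\end{equation}

\begin{lemma}\label{le:test}
Every test against $\theta$ satisfies $\alpha\ge Q_\theta(x)(\beta-2x)$ for all $x\in(0,1]$. If $\alpha\le\beta<1$, then $D(\alpha\|\beta)\le\beta/(1-\beta)$.
\end{lemma}
\begin{proof}
Since $\nu(p_\theta<Q_\theta(x))\le x$, we have
\[
\alpha=2\int\varphi p_\theta\,d\nu\ge2Q_\theta(x)\Big(\int\varphi\,d\nu-x\Big)=Q_\theta(x)(\alpha+\beta-2x).
\]
If $\alpha\le\beta$, then $D(\alpha\|\beta)\le-\log(1-\beta)\le\beta/(1-\beta)$.
\end{proof}

In particular, $\kappa_\theta>0$ when $\theta$ is bounded and $K<\infty$. Indeed, $\beta\le L\alpha$ with $L=1/Q_\theta(0+)$. So for $\alpha<\beta$ we have $D\le2L\alpha$ if $\beta\le\frac12$, and $D\le K\le2KL\alpha$ otherwise.

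\begin{lemma}\label{le:abel}
Let $\pi_1\ge\dots\ge\pi_T\ge0$. If $\sum_{i\le t}z_i\ge c\sum_{i\le t}1/i-C$ for all $t\le T$, then $\sum_{t\le T}\pi_tz_t\ge c\sum_{t\le T}\pi_t/t-C\pi_1$.
\end{lemma}
\begin{proof}
Multiply the $t$-th inequality by $\pi_t-\pi_{t+1}$, where $\pi_{T+1}=0$, and sum.
\end{proof}

\subsubsection*{The Upper Bound}
A \emph{cutoff test} is a test induced by \eqref{eq:heur} for some value of $b$. These are the tests $\ind\{p_1<c\}$ against $1$ and $\ind\{p_0\le c\}$ against $0$. Given $\gamma>0$, the \emph{speed} of a test with power $\beta\in(0,1)$ is the number $v\in(0,1)$ defined by
\begin{equation}\label{eq:speed}
e^{\gamma v}\big(1-\beta+\beta e^{-\gamma}\big)=1 .
\end{equation}
Put $T_j=2^{j^2}$. Let $\psi_j=\kappa_\theta$ if $\theta$ is bounded, and $\psi_j=Q_\theta(1/T_{j-1})$ otherwise.

\begin{lemma}\label{le:par}
For each $\theta$ and all large $j$ there are $\gamma_j\in[1/\log j,\log j]$ and two cutoff tests against $\theta$, called \emph{slow} and \emph{fast}, whose speeds for $\gamma=\gamma_j$ satisfy the following:
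\begin{enumerate}
\item[(a)] $\alpha\le(1-1/j)v$ for both tests;
\item[(b)] $v\ge2^j/T_j$ for the slow test, and $v\ge j^{-2}$ for the fast test;
\item[(c)] $\alpha/(\gamma_j(v-\alpha))\le(1+o(1))\psi_j$ for the slow test.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $\theta$ is bounded. We first check that cutoff tests approach the infimum $\kappa_\theta$. By the Neyman--Pearson lemma, a test with $\alpha<\beta$ can be replaced by a mixture of $\ind\{p_\theta<c\}$ and $\ind\{p_\theta\le c\}$ with the same size and no smaller power. This does not decrease $D$. As $D$ is convex, one of these two pure tests has $D>0$ and a ratio $\alpha/D$ that is no larger. Its size and power lie in $(0,1)$ and are limits of those of cutoff tests.

For a cutoff test with $0<\alpha<\beta<1$, take $\gamma=\log\frac{\beta(1-\alpha)}{\alpha(1-\beta)}$. Then $\gamma v=\log\frac{1-\alpha}{1-\beta}$, and so $\gamma(v-\alpha)=D(\alpha\|\beta)>0$. Used as both the slow and the fast test, this fixed test satisfies (a), (b), and the bounds on $\gamma$ for all large $j$. Moving slowly enough along a sequence of such tests with $\alpha/D\to\kappa_\theta$ gives (c).

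Suppose that $\theta$ is unbounded. Choose $\gamma_j\to\infty$ with $\gamma_j\le\log j$ and $\gamma_jQ_\theta(1/j)\to0$. Use the cutoff $c=(1+1/j)Q_\theta(u)$, with $u=1/T_{j-1}$ for the slow test and $u=1/j$ for the fast test. In both cases $\gamma_jc\to0$, and for large $j$,
\[
1>\beta\ge2(1-c)u\ge u,\qquad\alpha\le\frac c{1-c}\,\beta,\qquad\gamma_jv\ge(1-e^{-\gamma_j})\beta .
\]
Hence $\gamma_j\alpha=o(\beta)$ and $\gamma_j(v-\alpha)\ge(1-o(1))\beta$, which give (a) and (c). Also $v\ge u/(2\log j)$, which gives (b) because $T_j/T_{j-1}=2^{2j-1}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:main}(i)}]
\emph{Step 1: the heuristic.} For each $j$ and $\theta$ define a deterministic schedule as follows. Put $A_0=0$. Step $i\ge0$ is assigned the slow test against $\theta$ if $A_i<2^j$, and the fast test otherwise. Let $v_i$ be the speed of that test and put $A_{i+1}=A_i+v_i$. Define the window width
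\[
w(\ell)=\frac1{\gamma_j}\log\big(j\,4^{j+3}(\ell+1)^2\big).
\]
Let $I_j=4j^2T_j$. By Lemma \ref{le:par}(b) there are at most $T_j$ slow steps. Thus for large $j$,
\begin{equation}\label{eq:basic}
1<w(\ell)\le j^3-1\ \text{ for }0\le\ell\le2T_j,\qquad A_{I_j}\ge3T_j>2T_j+j^3,\qquad I_j=o(T_{j+1}).
\end{equation}
Fix $\rho$ strictly between $F_0(p_1\ge\frac12)$ and $F_1(p_1\ge\frac12)$. The first of these numbers is smaller than the second because $F_0\neq F_1$. The \emph{leader} at $(m,k)$ is action $1$ if $k\ge\rho(m+k)$, and action $0$ otherwise.

Write $t=m+k$ and $\ell=\min\{m,k\}$. Fix a large $j_0$ and put $b=\frac12$ for $t<T_{j_0}$. In \emph{epoch} $j\ge j_0$, which consists of the agents with $T_j\le t<T_{j+1}$, define $b(m,k)$ by three rules.
\begin{enumerate}
\item[(R1)] If $t<3T_j$, then $b\in\{0,1\}$ equals the leader, so the agent follows the leader.
\item[(R2)] If $t\ge3T_j$ and $\ell<2T_j$, let $\theta$ be the majority action (say $1$ in a tie), let $i=t-3T_j$, and use the schedule of $(j,\theta)$. If
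\[
\ell\le A_i<\ell+w(\ell),
\]
then $b$ induces the test assigned to step $i$, and we call $i$ a \emph{testing step}. Otherwise $b=\theta$.
\item[(R3)] If $t\ge3T_j$ and $\ell\ge2T_j$, then $b=\frac12$.
\end{enumerate}

Call the leader $\theta$ at $t=T_j$ the \emph{incumbent} of epoch $j$. The leader does not change under (R1). So at $t=3T_j$ the incumbent's count is at least $2T_j$ and the other count is at most $T_j$. Let $\ell_i$ be the count of $1-\theta$ at step $i$. Rule (R2) applies, with majority $\theta$, until $\ell_i$ reaches $2T_j$. If this happens we say that the herd \emph{dissolves}, and (R3) applies for the rest of the epoch.

By \eqref{eq:basic}, the herd can dissolve only by step $I_j$. If it does not dissolve, the next incumbent is again $\theta$, because $T_j=o(T_{j+1})$. If it does, all agents after step $I_j$ follow their own signals. By Hoeffding's inequality, the next incumbent is then wrong with conditional probability at most $e^{-cT_{j+1}}$, for a constant $c>0$.

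For $0\le i\le I_j$, let $\xi_i\in\{0,1\}$ be the outcome of the test assigned to step $i$ on the signal of the agent who acts at that step, whether or not she uses it. Given the state and the history up to $3T_j$, the $\xi_i$ are independent. Under (R2), $\ell_{i+1}=\ell_i+\xi_i$ at testing steps and $\ell_{i+1}=\ell_i$ at other steps.

\medskip\noindent\emph{Step 2: a wrong herd rarely survives.} Suppose that the state is $1-\theta$ and the herd does not dissolve. By \eqref{eq:basic} there is a first step $h\le I_j$ with $A_h\ge\ell_h+w(\ell_h)$. Every earlier step is either a testing step or a \emph{waiting step}, meaning that $A_i<\ell_i$. Let $r$ be the step after the last waiting step before $h$, with $r=0$ if there is none.

Since speeds are below one, $A_r<\ell_r+1$. As $w>1$, it follows that $r<h$, and $r,\dots,h-1$ are all testing steps. With $\ell=\ell_r$ we therefore have $r=r(\ell):=\min\{i:A_i\ge\ell\}$, and
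\[
\sum_{i=r(\ell)}^{h-1}(v_i-\xi_i)=(A_h-\ell_h)-(A_r-\ell_r)>w(\ell)-1 .
\]
For each fixed $\ell$ the step $r(\ell)$ is deterministic. By \eqref{eq:speed}, the partial products of $e^{\gamma_j(v_i-\xi_i)}$ starting at $r(\ell)$ form a mean-one martingale in state $1-\theta$. Ville's inequality and a union bound over $\ell$ show that a wrong herd survives with probability at most
\begin{equation}\label{eq:wrong}
\sum_{\ell\ge0}\frac{e^{\gamma_j}}{j\,4^{j+3}(\ell+1)^2}\le2^{-2j-5}=\frac{T_{j+1}}{4T_{j+2}} .
\end{equation}

\medskip\noindent\emph{Step 3: a correct herd rarely dissolves.} Suppose that the state is $\theta$. For the herd to dissolve, there must be a dissent at each count $\ell=T_j,\dots,2T_j-1$. All of these occur in the deterministic set of steps
\[
J=\{i:T_j\le A_i<2T_j+w(2T_j)\}.
\]
By \eqref{eq:basic}, $\sum_{i\in J}v_i\le T_j+j^3$. By Lemma \ref{le:par}(a), the mean of $\sum_{i\in J}\xi_i$ is therefore at most $(1-\frac1{2j})T_j$ for large $j$. Chernoff's bound shows that this sum reaches $T_j$ with probability at most $\exp(-T_j/(8j^2))$.

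From now on fix the true state $\theta$, and let $e_j$ be the probability that the incumbent of epoch $j$ is wrong. By Step 1 and \eqref{eq:wrong},
\[
e_{j+1}T_{j+2}\le\tfrac14e_jT_{j+1}+T_{j+2}e^{-cT_{j+1}} .
\]
Hence $\sum_je_jT_{j+1}<\infty$. An epoch contains at most $T_{j+1}$ mistakes. So the epochs in which the incumbent is wrong, or a correct herd dissolves, contribute $O(1)$ expected mistakes in total. All remaining mistakes after $T_{j_0}$ are dissents from a correct incumbent at testing steps.

\medskip\noindent\emph{Step 4: the cost of testing a correct herd.} Fix an epoch $j$ and one kind of step, slow or fast, with size $\alpha$ and speed $v$. Let $Z$ be the number of testing steps of this kind and let $X$ be the number of dissents at these steps. Set both to zero if the incumbent is wrong. Whether a step is a testing step is determined by the preceding history, so $\E_\theta X=\alpha\E_\theta Z$.

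If $Z>0$, let $r$ and $h$ be the first and last testing steps of this kind. The steps of one kind form an interval, so $\ell_h-\ell_r\le X$ and
\[
vZ\le A_h+1-A_r\le\ell_h+w(\ell_h)+1-\ell_r\le X+w(\ell_h)+1 .
\]
Taking expectations gives
\begin{equation}\label{eq:wald}
\E_\theta X\le\frac\alpha{v-\alpha}\,\E_\theta\big[(w(\ell_h)+1)\ind\{Z>0\}\big].
\end{equation}
By Lemma \ref{le:par}(a) and \eqref{eq:basic}, the right-hand side is at most $j^4\,\p_\theta(Z>0)$. Summing over epochs gives the preliminary bound $\E_\theta M_{T_{j+1}}=O(j^5)$.

We now use this bound in \eqref{eq:wald}, noting that $\ell_h\le M_{T_{j+1}}$. A fast testing step requires $\ell_h>2^j-j^3$. By Markov's inequality the fast steps cost $O(j^92^{-j})$, which is summable. For the slow steps, Lemma \ref{le:par}(c) and Jensen's inequality give
\begin{align*}
\E_\theta X&\le(1+o(1))\psi_j\Big(\log(j4^{j+3})+2\log(1+\E_\theta M_{T_{j+1}})+\gamma_j\Big)\\
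&=(1+o(1))\,\psi_j\cdot2j\log2\\
&=(1+o(1))\,\psi_j\log\frac{T_{j-1}}{T_{j-2}} .
\end{align*}
Finally,
\[
\psi_j\log(T_{j-1}/T_{j-2})\le\Lambda_\theta(T_{j-1})-\Lambda_\theta(T_{j-2}).
\]
This is an equality if $\theta$ is bounded. Otherwise it follows from \eqref{eq:fub} and the monotonicity of $Q_\theta$. Summing over the epochs with $T_j\le T$ proves (i).
\end{proof}

\subsubsection*{The Lower Bound}
\begin{proof}[\textbf{Proof of Theorem \ref{th:main}(ii)}]
In view of (i), it suffices to show that monotone protocols with $\E M_T\le\Lambda(T)$ satisfy $\E M_T\ge(1-o(1))\Lambda(T)$, uniformly in the protocol. Put $B=2\Lambda(T)/\min\{\mu,1-\mu\}$. Such a protocol has $\E_0M_T,\E_1M_T\le B$, with a factor of two to spare.

Fix $\theta$. Let $\alpha_t$ and $\beta_t$ be the history-dependent size and power of agent $t$'s test against $\theta$, and put $z_t=\E_\theta D(\alpha_t\|\beta_t)$. By the chain rule, $\sum_{i\le t}z_i$ is the relative entropy of the law of $(a_1,\dots,a_t)$ in state $\theta$ with respect to its law in state $1-\theta$.

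Let $t\le T$ and put $y=t/(2B)$. By Markov's inequality, the event that more than half of the first $t$ actions equal $\theta$ has probability at least $1-1/y$ in state $\theta$, and at most $1/y$ in the other state. For $y\ge1$, data processing and the bound $D(a\|a')\ge a\log(1/a')-\log2$ give
\[
\sum_{i\le t}z_i\ge(1-1/y)\log y-\log2\ge\log y-2 .
\]
The resulting inequality is trivial for $y<1$. Since $\sum_{i\le t}1/i\le1+\log t$, Lemma \ref{le:abel} shows that every nonincreasing nonnegative sequence $(\pi_t)$ satisfies
\begin{equation}\label{eq:info}
\sum_{t\le T}\pi_tz_t\ge\sum_{t\le T}\frac{\pi_t}t-\pi_1\big(\log(2B)+3\big).
\end{equation}

If $\theta$ is bounded, then $\alpha_t\ge\kappa_\theta D(\alpha_t\|\beta_t)$. As $\E_\theta M_T=\sum_{t\le T}\E_\theta\alpha_t$, taking $\pi_t=\kappa_\theta$ gives $\E_\theta M_T\ge\Lambda_\theta(T)-O(\log B)$.

If $\theta$ is unbounded, fix $\varepsilon\in(0,1)$. By Lemma \ref{le:test}, every test with $\beta\ge\varepsilon$ has size at least $\alpha_\varepsilon:=\varepsilon Q_\theta(\varepsilon/4)/2>0$. Put
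\[
x_t=t^{-1-\varepsilon},\qquad\pi_t=\min\{(1-\varepsilon)Q_\theta(x_t),\ \alpha_\varepsilon/K\}.
\]
Every test with $\alpha\le\beta$ satisfies
\begin{equation}\label{eq:price}
\pi_tD(\alpha\|\beta)\le\alpha+2x_t .
\end{equation}
For $\beta\ge\varepsilon$ this follows from $D\le K$. For $\beta<\varepsilon$, Lemma \ref{le:test} gives $\pi_tD\le Q_\theta(x_t)\beta\le\alpha+2x_t$. Now $\sum_tx_t<\infty$, and $\pi_t=(1-\varepsilon)Q_\theta(x_t)$ for all large $t$. Hence \eqref{eq:price}, \eqref{eq:info}, \eqref{eq:sum}, and \eqref{eq:fub} give
\begin{equation}\label{eq:lower}
\E_\theta M_T\ge\frac{1-\varepsilon}{1+\varepsilon}\Lambda_\theta(T)-O(\log B),
\end{equation}
where the implied constant depends only on $\varepsilon$ and the information structure. Since $\log B=o(\Lambda(T))$, averaging over $\theta$ and letting $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:main}(iii)}]
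We extend the preceding argument to tests with $\alpha>\beta$. Every test has the same size and power as a test of the form $\phi(p_\theta)$, namely its conditional expectation given $p_\theta$ under $\nu$. By symmetry, the \emph{mirror test} $\phi(p_{1-\theta})$ has size $\beta$ and power $\alpha$.

Let $\theta$ be bounded. For $0<\beta<\alpha<1$,
\[
\frac{D(\beta\|\alpha)}\beta-\frac{D(\alpha\|\beta)}\alpha=\int_\beta^\alpha\Big(\frac1\alpha+\frac1\beta-\frac2x\Big)\frac{dx}{1-x}\ge0 .
\]
To see the inequality, note that the bracket changes sign once, from negative to positive. Its unweighted integral is $y-1/y-2\log y\ge0$ with $y=\alpha/\beta$, and the weight $1/(1-x)$ is positive and increasing. Applying the definition of $\kappa_\theta$ to the mirror test gives $\alpha\ge\kappa_\theta D(\alpha\|\beta)$, as required.

Let $\theta$ be unbounded. Choose $t_1$, depending only on $\varepsilon$, such that $4x_{t_1}<1$ and $\prod_{t\ge t_1}(1-4x_t)^{-1}\le1+\varepsilon$. At dates $t\ge t_1$, replace every test with $\beta<\alpha<4x_t$ by the zero test. In either state, this multiplies the probability of any sequence of actions by at most $1+\varepsilon$. The same is therefore true of the expected number of mistakes, which remains at most $B$.

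Any remaining test with $\alpha>\beta$ at a date $t\ge t_1$ has $\alpha\ge4x_t$. Lemma \ref{le:test}, applied to its mirror test, gives $\beta\ge Q_\theta(x_t)\alpha/2$. Thus
\[
D(\alpha\|\beta)\le\alpha\log\frac\alpha\beta\le\alpha\log\frac2{Q_\theta(x_t)}\le\frac\alpha{Q_\theta(x_t)},
\]
so \eqref{eq:price} holds. The dates before $t_1$ contribute at most $t_1K$ to $\sum_t\pi_tz_t$. Hence \eqref{eq:lower} holds for the modified protocol, and it holds for the original protocol with an additional factor $1/(1+\varepsilon)$. We conclude as before.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{co:disc}}]
The discounted sum equals $\E M_\tau$, where $\tau$ is independent of everything else and $\p(\tau\ge t)=\delta^{t-1}$. By Theorem \ref{th:main}, for each $\varepsilon>0$ there is $C$ such that, for all $T$, every protocol in the relevant class has $\E M_T\ge(1-\varepsilon)\Lambda(T)-C$, and the heuristic has $\E M_T\le(1+\varepsilon)\Lambda(T)+C$. The function $\Lambda$ is Lipschitz in $\log T$, and $\E|\log((1-\delta)\tau)|$ stays bounded as $\delta\to1$. Hence $\E\Lambda(\tau)=\Lambda(1/(1-\delta))+O(1)$.
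\end{proof}

\subsubsection*{Percentile Matching}
The next lemma concerns an urn with $W_t$ wrong balls and $R_t$ right balls, where $W_0\ge1$ and $R_0\ge2$. One ball is added in each period. Put $N_t=W_t+R_t$ and $y_t=W_t/N_t$, and let $g_t$ be the conditional probability, given the past, that the next ball is wrong.

\begin{lemma}\label{le:urn}
Suppose that $g_t\le y_t-\eta y_t(1-y_t)$ always, for some $\eta>0$. Then $\E y_t=O(t^{-\eta})$. Suppose in addition that:
\begin{enumerate}
\item[(a)] for some $\varepsilon>0$, we have $1-g_t\ge\frac74(1-y_t)$ whenever $y_t\ge1-\varepsilon$;
\item[(b)] $g_t\le y_tr(y_t)$ for a nondecreasing $r:(0,1]\to[0,1]$ with $\int_0^1r(u)\,du/u<\infty$.
\end{enumerate}
Then $\sup_t\E W_t<\infty$.
\end{lemma}
\begin{proof}
For $\lambda\ge1$ and $0<\zeta<2$, put
\[
Z_t=\frac{\mathrm B(W_t+\lambda,R_t-\zeta)}{\mathrm B(W_t,R_t)},
\]
where $\mathrm B$ is the beta function. This is the mean of $Y^\lambda(1-Y)^{-\zeta}$ when $Y$ has the $\mathrm{Beta}(W_t,R_t)$ law, so $Z_t\ge y_t^\lambda$ by Jensen's inequality. A wrong ball multiplies $Z_t$ by $(1+\lambda/W_t)N_t/(N_t+\lambda-\zeta)$, and a right ball multiplies it by $(1-\zeta/R_t)N_t/(N_t+\lambda-\zeta)$. Therefore
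\begin{equation}\label{eq:drift}
\E[Z_{t+1}\mid\text{past}]=Z_t\Big(1-\frac{\Delta_t}{N_t+\lambda-\zeta}\Big),\qquad\Delta_t=(y_t-g_t)\Big(\frac\lambda{y_t}+\frac\zeta{1-y_t}\Big).
\end{equation}
With $\lambda=\zeta=1$ we have $\Delta_t\ge\eta$, so $\E y_t\le\E Z_t=O(t^{-\eta})$.

Now assume (a) and (b). Take $\zeta=\frac32$ and $\lambda\ge2$ with $\lambda\eta\varepsilon\ge\frac98$. If $y_t\ge1-\varepsilon$, then (a) gives $\Delta_t\ge\frac34\zeta=\frac98$. Otherwise $\Delta_t\ge\lambda\eta\varepsilon\ge\frac98$. So \eqref{eq:drift} gives $\E y_t^\lambda=O(t^{-9/8})$. With $c=1/(16\lambda)$, Markov's inequality yields $\p(y_t>t^{-c})=O(t^{-17/16})$. By (b), for $t\ge1$,
\[
\E W_{t+1}\le\Big(1+\frac{r(t^{-c})}t\Big)\E W_t+\p(y_t>t^{-c}).
\]
Both $r(t^{-c})/t$ and the last term are summable, so $\E W_t$ is bounded.
\end{proof}

\begin{proof}[\textbf{Proof of Theorems \ref{th:eff} and \ref{th:n}}]
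Theorem \ref{th:eff} is the case of Theorem \ref{th:n} with $n=2$ and identical structures, so we prove the latter. By \eqref{eq:fub}, condition \eqref{eq:crit} says that $\int_0^1Q_{il}(u)\,du/u<\infty$ for all $i\ne l$.

\medskip\noindent\emph{Sufficiency.} Consider a comparison between $i$ and $l$ in which $l$ is assigned a fraction $y$ of the percentiles. In state $i$, an agent with structure $F$ chooses $l$ with probability
\[
f_{il}(y)=2\int_0^yQ_{il}(u)\,du .
\]
This holds whichever of the two actions is the challenger, because $Q_{il}(u)=1-Q_{li}(1-u)$ almost everywhere. The number $f_{il}(y)$ is the least size of a test against $i$ whose size and power sum to $2y$. A Blackwell more informative structure can replicate every test. So each agent's probability of error in this comparison is at most $f(y):=\max_{i\ne l}f_{il}(y)$.

Each $f_{il}$ is convex, fixes $0$ and $1$, and is not the identity. Hence there is $\eta_0>0$ such that
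\[
f(y)\le y-\eta_0y(1-y)\qquad\text{for all }y\in[0,1],
\]
and $r_0(y)=f(y)/y$ is nondecreasing with $r_0(1)=1$. Under \eqref{eq:crit} two more facts hold. First, $\int_0^1r_0(u)\,du/u<\infty$, because $r_0\le2\max_{i\ne l}Q_{il}$. Second, $Q_{li}(0+)=0$ and so $Q_{il}(1-)=1$ for every pair. Consequently
\begin{equation}\label{eq:two}
\frac{1-f(1-z)}z\to2\qquad\text{as }z\to0 .
\end{equation}

Fix the true state $\theta$. We apply Lemma \ref{le:urn} to the counts of wrong and right actions, including the fictitious ones. Thus $R_0=2$ and $y=1-x_\theta$. Let $g$ be the probability that the next agent errs, let $i$ be the most popular action, and put $z_l=x_l/P_l$. Since $x_i\ge1/n$ and $P_l\le1$,
\[
z_l\le n^2x_l\qquad\text{and}\qquad1-z_l\ge n^{-2}.
\]
If $i=\theta$, then
\begin{equation}\label{eq:c1}
g\le\sum_{l\ne\theta}P_lf(z_l)=\sum_{l\ne\theta}x_lr_0(z_l)\le y\,(1-\eta_0n^{-2}).
\end{equation}
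If $i\ne\theta$, then
\begin{equation}\label{eq:c2}
1-g\ge P_\theta\big(1-f(1-z_\theta)\big)\ge(1-y)(1+\eta_0n^{-2}).
\end{equation}
So the first hypothesis of Lemma \ref{le:urn} holds with $\eta=\eta_0/n^2$. As $g\le y$, the error probability is $O(t^{-\eta})$.

Now assume \eqref{eq:crit}. If $1-y=x_\theta$ is small, then $i\ne\theta$ and $z_\theta$ is small. Hypothesis (a) then follows from \eqref{eq:two} and the first inequality in \eqref{eq:c2}. Hypothesis (b) holds with $r(y)=r_0(\min\{1,n^2y\})$. Indeed, for $y<\frac12$ we have $i=\theta$ and can use \eqref{eq:c1}, while for $y\ge\frac12$ we have $r(y)=1$. Hence percentile matching is efficient.

\medskip\noindent\emph{Necessity.} Suppose that every agent has structure $F$ and that some protocol is efficient. Fix $i\ne l$. In state $i$, the actions are almost surely eventually equal to $i$. There are countably many such sequences, so one of them has positive probability. Say it equals $i$ from date $t_0$ on.

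For $t\ge t_0$, let $\alpha_t$ and $\beta_t$ be the probabilities, in states $i$ and $l$, that agent $t$ departs from this sequence given that her predecessors followed it. For $t<t_0$ put $\alpha_t=\beta_t=0$. These are the size and power of a test against $i$ in the structure $(F_i,F_l)$. Since the sequence has positive probability in state $i$, we have $\alpha_t<1$ and $\sum_t\alpha_t<\infty$. By mutual absolute continuity, $\beta_t<1$, $\beta_t\to0$, and the first $t_0-1$ terms of the sequence have positive probability in state $l$.

In state $l$ every action $i$ is a mistake. Efficiency therefore implies that the nonincreasing sequence $\prod_{s\le t}(1-\beta_s)$ is summable, and hence is $O(1/t)$. Since $-\log(1-\beta_s)\le2\beta_s$ for large $s$, there is $C$ such that
\[
\sum_{s\le t}\beta_s\ge\frac12\sum_{s\le t}\frac1s-C\qquad\text{for all }t .
\]
Lemma \ref{le:test} with $x=t^{-2}$, Lemma \ref{le:abel}, and \eqref{eq:sum} now give
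\[
\sum_{t\le T}\alpha_t\ge\sum_{t\le T}Q_{il}(t^{-2})\beta_t-4\ge\frac14\int_{1/T}^1\frac{Q_{il}(u)}u\,du-C-4 .
\]
The left-hand side is bounded in $T$, so \eqref{eq:crit} holds.
\end{proof}

\subsubsection*{Remaining Proofs}
\begin{proof}[\textbf{Proof of Theorem \ref{th:anon}}]
Take an anonymous protocol and let $h_\theta(m,k)$ be the probability of action $1$ in state $\theta$. Wherever $h_1<h_0$, let the agent instead ignore her signal and play $1$ with probability $h_1$. The new protocol is monotone. In state $1$ the law of the actions is unchanged. In state $0$ the probability of action $1$ is weakly lower at every $(m,k)$.

Drive the old and new processes in state $0$ by the same uniform random variables. Counts increase by at most one per period, and whenever the two processes have equal counts the new one plays $1$ only if the old one does. So the new count of action $1$ never exceeds the old one. Hence every anonymous protocol has $\E M_T\ge V(T)$, and the first claim follows from Theorem \ref{th:main}.

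Suppose now that both states are bounded. Then $\kappa^*_\theta>0$, because $\kappa_\theta>0$ and tests with $\alpha>\beta$ have $D\le\alpha\log(\alpha/\beta)=O(\alpha)$. Inequality \eqref{eq:info} does not use monotonicity of the protocol. Taking $\pi_t=\kappa^*_\theta$ in it gives the lower bound on $V^*(T)$.

For the upper bound, fix for each $\theta$ a test against $\theta$ with $\alpha\ne\beta$. Use the epochs $[T_j,T_{j+1})$, starting with an arbitrary incumbent. In an epoch with incumbent $\theta$, agents apply the test until the log-likelihood ratio of $\theta$ against $1-\theta$, computed from the actions of this epoch, leaves the interval $(-3j^2,H_j)$, where $H_j=\log(4T_{j+2}/T_{j+1})$. The remaining agents of the epoch take action $\theta$. The incumbent is retained if and only if the ratio exits at the top.

By Ville's inequality, a wrong incumbent is retained with probability at most $T_{j+1}/(4T_{j+2})$. By Ville's and Hoeffding's inequalities, a correct incumbent is replaced with probability at most $e^{-3j^2}+e^{-cT_{j+1}}$ for large $j$. This bound remains summable after multiplication by $T_{j+2}$. So, as in Step 3 above, epochs with a wrong incumbent contribute $O(1)$ expected mistakes.

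The increments of the log-likelihood ratio are bounded. By Wald's identity, an epoch with a correct incumbent therefore contributes at most $(H_j+O(1))\alpha/D(\alpha\|\beta)$. The sum of $H_j+O(1)$ over the epochs with $T_j\le T$ is $(1+o(1))\log T$. Letting $\alpha/D$ approach $\kappa_\theta^*$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pr:pm}}]
Condition on state $1$. Put $L=dF_0/dF_1$ and $\chi=\int L\,dF_0-1\in(0,\infty)$. Suppose that $W$ of the $N$ observed actions are wrong, and let $y=W/N$. By Jensen's inequality, the next agent errs with probability
\[
g=\int\frac{yL}{1-y+yL}\,dF_1=\int\frac y{1-y+yL}\,dF_0\ge\frac y{1+\chi y}\ge y-\chi y^2 .
\]
Condition further on the event that the first agent errs, which has positive probability. From then on $W\ge2$. Put $Z=(N-1)/(W-1)$, so that $Z\ge1/y$. The conditional mean of the next value of $Z$ is
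\[
\frac N{W-1}\Big(1-\frac gW\Big)=Z+\frac{N(y-g)}{W(W-1)}\le Z+\frac{2\chi}N .
\]
The mean of $Z$ at date $t$ is thus $O(\log t)$. Since $g\ge1/((1+\chi)Z)$, Jensen's inequality gives the result.
\end{proof}

\end{document}
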